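# The Randomness Complexity of Private Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of counting queries can be answered under differential privacy with logarithmically many random bits. We show that accurate *online* algorithms need polynomially many, and we determine how many. For online linear optimization over the $d$-dimensional Euclidean ball, the minimax regret of an $(\varepsilon,\delta)$-private learner with $r$ random bits is

$$\widetilde\Theta\left(\min\left\{T,\ \sqrt T+\frac{\sqrt d}{\varepsilon}+\Big(\frac{T^2\sqrt d}{\varepsilon r}\Big)^{1/3}\right\}\right),$$

provided that $0<\delta\le 1/(100T)$ and $r$ is at least logarithmic. Even with two experts, logarithmic randomness forces regret $\widetilde\Omega(T^{2/3})$. We also show that continual summation with error $\alpha$ takes $\widetilde\Theta(1+T\sqrt d/(\varepsilon\alpha^2))$ bits, and that $T$ online $d$-dimensional queries take $\widetilde\Theta(1+dT^2/(\varepsilon\alpha)^2)$ bits. On adaptively chosen streams, the cost of continual summation rises to $\widetilde\Theta(T/\alpha)$. The lower bounds allow unlimited public randomness. The upper bounds count all random bits in the worst case, but are not computationally efficient.

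## 1 Introduction

How many coins must an algorithm toss if it is to keep publishing predictions and remain private? Differential privacy (DP) [Dwork et al., 2006] cannot be achieved without randomness, and deployed systems consume a great deal of it. Garfinkel and Leclerc [2020] estimated that the 2020 US Census would need 90 terabytes. Canonne et al. [2025] began the theoretical study of this resource and found that many counting queries can be answered with a logarithmic number of bits. Later work improved the accuracy and running time of such mechanisms [Ghentiyala, 2025, Ghentiyala et al., 2026].

These results concern a single release. Many private algorithms operate online, including continual counters, interactive query systems and online learners. Their standard implementations draw fresh noise in every round. To our knowledge it was open whether logarithmic randomness suffices for them too, and no super-logarithmic lower bound was known. We settle this question and obtain the trade-off between randomness and accuracy up to logarithmic factors.

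We begin with a composition theorem that exchanges privacy for randomness (Theorem 3.4). It runs a sequence of mechanisms at an amortized cost of $O(\theta)$ bits each, for $\theta$ as small as we like. In return, the variance of the privacy loss grows by a factor of $O(1/\theta)$. All of our upper bounds follow from it.

We then prove matching lower bounds. An algorithm with little entropy can rarely surprise an observer who knows its input. We give a fingerprinting attack whose test statistic fluctuates only in the surprising rounds, while its signal comes from all rounds (Lemma 5.4).

Two special cases illustrate the results. With two experts and constant $\varepsilon$, regret $\widetilde O(\sqrt T)$ takes $\widetilde\Theta(\sqrt T)$ random bits, whereas $O(\log T)$ suffice without privacy. For $T$ online counting queries, the error $\widetilde O(\sqrt T/\varepsilon)$ of advanced composition takes $\widetilde\Theta(T)$ bits. With logarithmically many bits, the error $T/\varepsilon$ of basic composition is the best possible up to logarithmic factors.

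**Table 1: Random bits that are necessary and sufficient.** The lower end of each range hides logarithmic factors, and the upper end hides a small constant.

| Task | Range | Random bits | Theorems |
|---|---|---|---|
| Online linear optimization, regret $R$ | $\sqrt T+\frac{\sqrt d}{\varepsilon}\lesssim R\lesssim T$ | $\widetilde\Theta\big(1+\frac{T^2\sqrt d}{\varepsilon R^3}\big)$ | 4.1, 5.1 |
| Continual summation, error $\alpha$ | $\frac{\sqrt d}{\varepsilon}\lesssim\alpha\lesssim T$ | $\widetilde\Theta\big(1+\frac{T\sqrt d}{\varepsilon\alpha^2}\big)$ | 4.2, 5.2 |
| Online queries on $n$ records, error $\alpha$ | $\frac{\sqrt{dT}}{\varepsilon}\lesssim\alpha\lesssim n$ | $\widetilde\Theta\big(1+\frac{dT^2}{\varepsilon^2\alpha^2}\big)$ | 4.3, 5.3 |
| Continual summation, adaptive streams | $\frac{\sqrt d}{\varepsilon}\lesssim\alpha\lesssim T$ | $\widetilde\Theta\big(\frac T\alpha\big)$ | 6.1 |

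### 1.1 Related Works

**Randomness in Differential Privacy.** Canonne et al. [2025] proved logarithmic upper and lower bounds for a batch of $k$ counting queries. Ghentiyala et al. [2026] obtained error $O(k/\varepsilon)$ with $O(\log k)$ expected bits. Hopkins and Moran [2025] related the randomness of private algorithms to global stability. Kalinin and Pagh [2026] used a public dither to reduce the secret randomness of the Gaussian mechanism.

The closest earlier result is the mechanism of Ghentiyala [2025], which handles queries one at a time and can therefore run online. It answers $T$ scalar queries with error $\alpha$ using $\widetilde O(1+T^{3/2}/(\varepsilon\alpha))$ expected bits. We show that the optimal number is $\widetilde\Theta(1+T^2/(\varepsilon\alpha)^2)$.

**Private Online Algorithms.** Tree aggregation is due to Dwork et al. [2010] and Chan et al. [2011]. Private online learning has been studied by, among others, Jain et al. [2012], Agarwal and Singh [2017] and Asi et al. [2023]. Our regret analysis follows Agarwal and Singh, including their padding of the noise. The online query model is that of Bun et al. [2017], and the adaptive streaming model is that of Jain et al. [2023]. Cohen and Lyu [2023] showed that predictable outcomes can be made almost free in privacy accounting, and our sampler benefits from a similar effect.

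**Sampling with Shared Randomness.** Our sampler is a form of the Poisson private representation of Liu et al. [2024], with the arrival times made public. Their aim is compression, and their privacy bound grows linearly in the exponent $1/\theta$. We show that the entropy is $O(\theta)$ and that the leading privacy term under composition grows only as $1/\sqrt\theta$. As $\theta\to0$, the sampler becomes the Poisson coupling of Li and El Gamal [2018] and Angel and Spinka [2019]. Karbasi et al. [2023] applied that coupling to a whole Gaussian vector to save a factor of $\sqrt d$ over coordinatewise coupling, and our upper bounds use the same saving.

**Lower Bound Techniques.** We build on fingerprinting [Bun et al., 2014, Dwork et al., 2015], in the Bayesian form of Steinke and Ullman [2017]. Counting unpredictable rounds through the chain rule is familiar from repeated games with bounded entropy [Neyman and Okada, 2000].

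## 2 Setting

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\Pi$ for the projection onto $\mathbb B$. Entropy is measured in bits. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and the lower bounds also allow $\delta=0$. A tilde hides factors polylogarithmic in $dnT/\delta$.

### 2.1 Online Tasks

Each task lasts $T$ rounds. The algorithm knows all parameters, and each output may depend only on its randomness and the inputs received so far. Except in Section 6, the inputs are fixed in advance.

**Definition 2.1 (Online Linear Optimization).** In round $t$, the learner outputs $a_t\in\mathbb B$ and then receives $x_t\in\mathbb B$. Its *regret* is

$$\sup_x\ \mathbb E\Big[\big\|\textstyle\sum_t x_t\big\|-\sum_t\langle a_t,x_t\rangle\Big].$$

Two streams are *neighbors* if they differ in at most one round. In the *experts* problem, $a_t\in[K]$, $x_t\in[0,1]^K$, and the regret is $\sup_x\mathbb E[\max_a\sum_t x_t(a)-\sum_t x_t(a_t)]$.

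**Definition 2.2 (Continual Summation).** In round $t$, the algorithm receives $x_t\in\mathbb B$ and outputs $y_t\in\mathbb R^d$. Its *error* is $\sup_x\max_t\mathbb E\|y_t-\sum_{s\le t}x_s\|$. Neighbors are as above.

**Definition 2.3 (Online Queries).** The algorithm holds a database $z\in\mathcal U^n$. In round $t$, it receives a query $q_t:\mathcal U\to\mathbb B$ and outputs $y_t\in\mathbb R^d$. Its *error* is $\sup_{z,q}\max_t\mathbb E\|y_t-\sum_i q_t(z_i)\|$. Two inputs are *neighbors* if they have the same queries and their databases differ in at most one record.

### 2.2 Privacy and Randomness

The *transcript* $Y$ is the sequence of all outputs.

**Definition 2.4 (Differential Privacy; [Dwork et al., 2006]).** An algorithm is $(\varepsilon,\delta)$-*private* if its transcripts $Y,Y'$ on any two neighbors satisfy $\mathbb P(Y\in A)\le e^\varepsilon\,\mathbb P(Y'\in A)+\delta$ for every event $A$.

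Integrating over level sets shows that any function $g$ with values in $[0,c]$ then satisfies

$$\mathbb E\,g(Y)\le e^\varepsilon\,\mathbb E\,g(Y')+c\delta. \tag{1}$$

An algorithm *uses $r$ random bits* if it is a deterministic function of its input and $r$ fair bits. Our upper bounds use this measure. Our lower bounds hold for a more permissive one.

**Definition 2.5 (Secret Entropy).** Give the algorithm a discrete public random string $Y_0$, which is independent of the input and is included in the transcript. Its *secret entropy* is the supremum of $H(Y\mid Y_0)$ over all inputs.

An algorithm that tosses $r$ coins in expectation, besides $Y_0$, has secret entropy at most $r$ [Knuth and Yao, 1976]. Transcripts of finite secret entropy are discrete.

## 3 Composition with Few Random Bits

To sample from a distribution $P$, we write it as an average of distributions that are usually close to point masses. Choosing the component will not require secret randomness, and sampling from it will require very little.

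For $\theta\in(0,1)$, a *positive $\theta$-stable* variable $\xi$ is defined by $\mathbb E e^{-t\xi}=e^{-t^\theta}$ for $t\ge0$ [Feller, 1971, XIII.6]. All distributions in this section have full support on a countable set.

**Definition 3.1 (Tempering).** Given i.i.d. positive $\theta$-stable variables $(\xi_y)_y$, let

$$\widetilde P(y):=\frac{P(y)^{1/\theta}\,\xi_y}{\sum_z P(z)^{1/\theta}\,\xi_z}.$$

**Definition 3.2 (Closeness; cf. [Dwork and Rothblum, 2016]).** The pair $(P,Q)$ is *$\mu$-close* if $L:=\ln(P/Q)$ satisfies $\mathbb E_P\,e^{s(L-\mathbb E_PL)}\le e^{s^2\mu^2/2}$ for all real $s$.

**Lemma 3.3.** *Let $\theta\in(0,1/4]$. Then $\widetilde P$ is almost surely well defined, and the following hold.*

1. *$\mathbb E\,\widetilde P(y)=P(y)$.*
2. *$\mathbb E\,\widetilde P(y)\widetilde P(z)=\theta P(y)P(z)$ for $y\ne z$.*
3. *$\mathbb E\sum_y\widetilde P(y)^{1/2}\le1+4\theta$.*
4. *If $(P,Q)$ is $\mu$-close, both are tempered with the same variables, and $1\le\lambda\le\theta/\mu$, then*
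$$\mathbb E\sum_y\widetilde P(y)\big(\widetilde P(y)/\widetilde Q(y)\big)^\lambda\le1+2\lambda^2\mu^2/\theta.$$

Part 1 is the exactness property of Liu et al. [2024], and part 2 is a standard Poisson–Dirichlet moment [Pitman and Yor, 1997]. Part 4 drives our bounds. Tempering multiplies log-likelihood ratios by $1/\theta$, but the outcome is in doubt only with probability about $\theta$. The variance of the privacy loss is therefore multiplied by $\theta\cdot\theta^{-2}$.

**Theorem 3.4 (Composition with Few Random Bits).** *Let $\mathcal X$ be a finite set of inputs with a neighbor relation. For $x\in\mathcal X$ and $j\in[k]$, let $P_j^x$ be a distribution with countable support $\Omega_j$. Suppose that for all neighbors $x,x'$, every pair $(P_j^x,P_j^{x'})$ is $\mu$-close, and $P_j^x\ne P_j^{x'}$ for at most $m$ indices $j$. Let $\mathcal L$ be a finite nonempty family of losses $\ell:\mathcal X\times\prod_j\Omega_j\to[0,1]$. Let $\gamma\in(0,1/e]$ and $\Lambda:=\ln(1/\gamma)$, and assume that*

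$$\theta:=\max\Big\{\frac{2\Lambda\mu}{\varepsilon},\ \frac{8m\Lambda\mu^2}{\varepsilon^2}\Big\}\le\frac14 .$$

*Then there is an $(\varepsilon,14\gamma)$-private algorithm with output $Y=(Y_1,\dots,Y_k)$ such that:*

1. *It uses $O\big(\theta k+\Lambda+\log\log(|\mathcal X|+|\mathcal L|)\big)$ random bits.*
2. *It computes $Y_j$ from these bits and $P_1^x,\dots,P_j^x$ alone.*
3. *$\mathbb E\,\ell(x,Y)\le\mathbb E_{y\sim\otimes_jP_j^x}\,\ell(x,y)+4\gamma$ for all $x\in\mathcal X$ and $\ell\in\mathcal L$.*

We call $\otimes_jP_j^x$ the *ideal law*. The proof has three steps: 1) temper each $P^x_j$ independently, 2) draw the stable variables from a short fixed table, as in Newman [1991], and 3) decode the whole transcript from one short uniform number, by the interval algorithm of Han and Hoshi [1997]. Appendix A contains the proofs for this section.

## 4 Upper Bounds for Online Learning & Release

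From now on, set

$$\gamma:=\frac{\delta}{14\,dnT},\qquad\Lambda:=\ln\frac1\gamma,\qquad\alpha_0:=\frac{32\Lambda^{3/2}\sqrt d}{\varepsilon},$$

where $n:=1$ for tasks without a database and $d:=K$ for experts.

For the streaming tasks, we group the rounds into blocks of length $B$ and apply Theorem 3.4 to tree aggregation over the blocks. Noise of norm $\alpha$ permits $\theta\approx\alpha_0/\alpha$, so the total cost is about $T\alpha_0/(B\alpha)$ bits. Regret $R$ allows $\alpha\approx R$ and $B\approx R^2/T$. Summation error $\alpha$ allows $B\approx\alpha$.

**Theorem 4.1 (Online Linear Optimization).** *There is an absolute constant $C$ such that, for every $r\ge C\Lambda$, some $(\varepsilon,\delta)$-private learner uses at most $r$ random bits and has regret*

$$O\left(\sqrt T+\frac{\Lambda^{3/2}\sqrt d}{\varepsilon}+\sqrt\Lambda\,\Big(\frac{T^2\sqrt d}{\varepsilon r}\Big)^{1/3}\right).$$

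**Theorem 4.2 (Continual Summation).** *If $4\alpha_0\le\alpha\le T$, some $(\varepsilon,\delta)$-private algorithm has error at most $\alpha$ and uses $O\big(\Lambda+\Lambda^{3/2}T\sqrt d/(\varepsilon\alpha^2)\big)$ random bits.*

For online queries, one record can affect every round, and the second term in the definition of $\theta$ becomes the relevant one.

**Theorem 4.3 (Online Queries).** *If $\alpha\ge32\sqrt d\,(\Lambda+\sqrt{T\Lambda})/\varepsilon$, then for every universe some $(\varepsilon,\delta)$-private algorithm has error at most $\alpha$ and uses $O\big(\Lambda+\Lambda dT^2/(\varepsilon\alpha)^2\big)$ random bits.*

Theorem 3.4 also applies to exponential weights, which gives a polylogarithmic dependence on the number of experts.

**Theorem 4.4 (Experts).** *For $K\ge2$ experts, some $(\varepsilon,\delta)$-private learner uses $O(\Lambda)$ random bits and has regret $O\big((T\ln K)^{2/3}\varepsilon^{-1/3}+\Lambda\ln K/\varepsilon\big)$.*

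These theorems are proved in Appendix B.

## 5 Lower Bounds on the Secret Entropy

In the next three theorems, the algorithm is $(\varepsilon,\delta)$-private and has secret entropy at most $r$.

**Theorem 5.1 (Online Linear Optimization).** *If $\delta\le1/(100T)$, the regret is*

$$\Omega\left(\min\left\{T,\ \sqrt T+\frac{\sqrt d}{\varepsilon}+\Big(\frac{T^2\sqrt d}{\varepsilon r}\Big)^{1/3}\right\}\right).$$

*The bound for $d=1$ also holds for any number $K\ge2$ of experts.*

**Theorem 5.2 (Continual Summation).** *If $\delta\le1/(100T)$ and the error is at most $\alpha\in[1,T/13]$, then $r=\Omega\big(T\sqrt d/(\varepsilon\alpha^2)\big)$.*

**Theorem 5.3 (Online Queries).** *Let $\delta\le1/(100n)$ and $\alpha\in[1,n/7]$. There is a universe with $\log|\mathcal U|=O(dT\alpha^2)$ on which error at most $\alpha$ implies $\min\{r,T\}\ge dT^2/(84\varepsilon\alpha)^2$.*

All three rest on one lemma, which we prove here. The deductions are in Appendix C.

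### 5.1 Fingerprinting with Few Surprises

**The hard distribution.** Fix an integer $b\ge1$ and a finite set of *slots*. For each slot $w$, draw $p_w$ independently and uniformly from $[-1,1]^d$. Given $p$, draw rows $X_{w,1},\dots,X_{w,b}\in\{\pm1\}^d$ with mean $p_w$, with all entries independent. The array $X$ determines the input of the algorithm.

**Stages.** Split the transcript into the public string $Y_0$ and consecutive *stages* $Y_1,\dots,Y_m$, ignoring any remaining outputs. Stage $j$ has its own slot $w_j$ and a vector $F_j(Y)\in\mathbb B$ that depends only on $Y_{\le j}$. We will bound the correlation of $F_j$ with $p_{w_j}$.

**Surprises.** Let $\hat y_j(x,y_{<j})$ be the most likely value of $Y_j$ given $Y_{<j}=y_{<j}$ when the array is $x$, with ties broken by a fixed rule. Let $\widehat F_j(x,y_{<j})$ be the corresponding value of $F_j$, or $0$ if the prefix is impossible under $x$. Let $I_j$ be the indicator of the *surprise* $Y_j\ne\hat y_j(X,Y_{<j})$. A distribution with largest atom $q$ has entropy at least $\log_2(1/q)\ge1-q$. The chain rule therefore gives

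$$\sum_j\mathbb E I_j\le\sum_jH(Y_j\mid Y_{<j},X)\le r. \tag{2}$$

**Lemma 5.4.** *Let $V$ be a set of slots such that, for each $i\in[b]$, changing the rows $(X_{w,i})_{w\in V}$ produces a neighboring input. Let $X^i$ be $X$ with those rows resampled given $p$. Put $J:=\{j:w_j\in V\}$, $U:=\sum_{j\in J}I_j$ and*

$$\kappa_{ij}:=\mathbb E\big\langle\widehat F_j(X^i,Y_{<j}),\,X_{w_j,i}-p_{w_j}\big\rangle,$$

*where $Y$ is the transcript on $X$. Then*

$$\sum_{j\in J}\mathbb E\langle F_j(Y),p_{w_j}\rangle\le b\Big(1.2\,\varepsilon\,\mathbb E\sqrt U+4\delta|J|\sqrt d\Big)+\frac12\sum_{i\le b}\sum_{j\in J}\kappa_{ij}.$$

*Proof.* Laplace's rule of succession gives $\mathbb E[p_w\mid X]=\frac1{b+2}\sum_iX_{w,i}$. Hence $\mathbb E[\sum_i(X_{w,i}-p_w)\mid X]=2\,\mathbb E[p_w\mid X]$. Since $Y$ and $p$ are independent given $X$,

$$\sum_{i\le b}\mathbb E\langle F_j(Y),X_{w_j,i}-p_{w_j}\rangle=2\,\mathbb E\langle F_j(Y),p_{w_j}\rangle. \tag{3}$$

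Fix $i$ and define the score

$$\Psi(y):=\sum_{j\in J}\big\langle F_j(y)-\widehat F_j(X^i,y_{<j}),\ X_{w_j,i}-p_{w_j}\big\rangle .$$

It satisfies $|\Psi|\le4|J|\sqrt d$.

Let $Y'$ be a transcript on $X^i$, and let $U'$ count its surprises in $J$ relative to $X^i$. Then $U'$ has the law of $U$. Given $(p,X^i,Y')$, the entries of the vectors $X_{w_j,i}-p_{w_j}$, $j\in J$, are independent and centered, with variance at most $1$. The coefficient vector of stage $j$ in $\Psi(Y')$ has norm at most $2$, and it vanishes unless that stage is a surprise. Thus $\Psi(Y')$ has conditional mean $0$ and conditional variance at most $4U'$. Its positive and negative parts therefore satisfy

$$\mathbb E\,\Psi_+(Y')=\mathbb E\,\Psi_-(Y')=\tfrac12\mathbb E|\Psi(Y')|\le\mathbb E\sqrt U .$$

Now condition on $(p,X,X^i)$. Apply (1) to $\Psi_+$, and apply it to $\Psi_-$ with $Y$ and $Y'$ exchanged. After averaging,

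$$\mathbb E\,\Psi(Y)\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb E\sqrt U+8\delta|J|\sqrt d\le2.4\,\varepsilon\,\mathbb E\sqrt U+8\delta|J|\sqrt d .$$

Summing over $i$ and using (3) proves the lemma. ∎

The online restriction enters through $\kappa_{ij}$. This term is zero when the earlier outputs were produced before slot $w_j$ was seen. It is negligible when they were produced without knowing which of many slots would be $w_j$.

## 6 Adaptive Streams

An *adaptive adversary* chooses each $x_t$ as a function of the transcript so far. Error and secret entropy are now suprema over such adversaries. For privacy we follow Jain et al. [2023]. In one round of its choice, the adversary submits two vectors, and the algorithm receives the first or the second. The two resulting transcript laws must satisfy the inequality of Definition 2.4 in both directions.

Such an adversary can steer every block toward an input on which the algorithm is undecided. Each block then costs a constant number of bits.

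**Theorem 6.1.** *For continual summation on adaptive streams, the following hold, with $C$ an absolute constant.*

1. *If $C\Lambda^3\sqrt d/\varepsilon\le\alpha\le T$, some $(\varepsilon,\delta)$-private algorithm has error at most $\alpha$ and uses $O(\Lambda T/\alpha)$ random bits.*
2. *If $\delta\le1/8$ and $\alpha\in[1,T/65]$, every $(\varepsilon,\delta)$-private algorithm with error at most $\alpha$ has secret entropy $\Omega(T/\alpha)$.*

For example, take $d=1$, constant $\varepsilon$ and error $\sqrt T$. Polylogarithmically many bits suffice on fixed streams, while adaptive streams require $\Omega(\sqrt T)$. The proof is in Appendix D.

## 7 Conclusion

We determined, up to logarithmic factors, the randomness needed for private online linear optimization, continual summation and online queries. In each task, optimal accuracy requires a number of bits that grows polynomially with the horizon.

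Several questions remain. Our algorithms use a non-explicit table and sums over a $d$-dimensional lattice, and we make no claim about their running time. They also require $\delta>0$. For many experts, our bounds match when $r$ is polylogarithmic, but we do not determine the whole curve. Finally, the lower bounds concern information-theoretic privacy, so they do not rule out computational privacy from a short pseudorandom seed.

## A Omitted Details from Section 3

### A.1 Proof of Lemma 3.3

Let $W_y:=P(y)^{1/\theta}\xi_y$ and $W:=\sum_yW_y$. For $t>0$,

$$\mathbb E\,e^{-tW_y}=e^{-P(y)t^\theta},\qquad\mathbb E\,W_ye^{-tW_y}=\theta P(y)\,t^{\theta-1}e^{-P(y)t^\theta}.$$

By independence, $\mathbb E e^{-tW}=e^{-t^\theta}$, so $0<W<\infty$ almost surely. All integrands below are nonnegative, so sums, integrals and expectations may be exchanged. We use the identities

$$\int_0^\infty t^{\theta-1}e^{-t^\theta}dt=\int_0^\infty t^{2\theta-1}e^{-t^\theta}dt=\frac1\theta .$$

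**Parts 1 and 2.** Since $W^{-1}=\int_0^\infty e^{-tW}dt$ and $W^{-2}=\int_0^\infty te^{-tW}dt$,

$$\mathbb E\,\widetilde P(y)=\theta P(y)\int_0^\infty t^{\theta-1}e^{-t^\theta}dt=P(y),$$

$$\mathbb E\,\widetilde P(y)\widetilde P(z)=\theta^2P(y)P(z)\int_0^\infty t^{2\theta-1}e^{-t^\theta}dt=\theta P(y)P(z)\qquad(y\ne z).$$

**Part 3.** For $q\in[0,1]$ we have $\sqrt q-q\le\sqrt q\,(1-q)$. Hence

$$\sum_y\widetilde P(y)^{1/2}\le1+\sum_{y\ne z}\widetilde P(y)^{1/2}\widetilde P(z).$$

Write $W_y^{-1/2}$ and $W^{-3/2}$ as Gamma integrals. As $\Gamma(1/2)\Gamma(3/2)=\pi/2$,

$$\widetilde P(y)^{1/2}\widetilde P(z)=\frac2\pi\int_0^\infty\!\!\int_0^\infty s^{-1/2}t^{1/2}\,W_yW_z\,e^{-sW_y-tW}\,ds\,dt .$$

For $y\ne z$, independence and $(t+s)^\theta\ge t^\theta$ give

$$\mathbb E\,W_yW_ze^{-sW_y-tW}\le\theta^2P(y)P(z)\,(t+s)^{\theta-1}t^{\theta-1}e^{-t^\theta}.$$

Since $\theta\le1/4$,

$$\int_0^\infty s^{-1/2}(t+s)^{\theta-1}ds\le t^{\theta-1/2}\Big(\int_0^1u^{-1/2}du+\int_1^\infty u^{-5/4}du\Big)=6\,t^{\theta-1/2}.$$

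Therefore $\mathbb E\,\widetilde P(y)^{1/2}\widetilde P(z)\le\frac{12}\pi\theta P(y)P(z)$. Summing over $y\ne z$ proves the claim.

**Part 4.** The distribution $\widetilde Q$ is proportional to $\widetilde Pe^{-L/\theta}$, so

$$\frac{\widetilde P(y)}{\widetilde Q(y)}=\sum_z\widetilde P(z)\,e^{(L(y)-L(z))/\theta}.$$

Put $s:=\lambda/\theta$. Apply Jensen's inequality to the $\lambda$-th power and then symmetrize in $y$ and $z$. This gives

$$\sum_y\widetilde P(y)\Big(\frac{\widetilde P(y)}{\widetilde Q(y)}\Big)^\lambda\le1+\sum_{y\ne z}\widetilde P(y)\widetilde P(z)\Big(\cosh\big(sL(y)-sL(z)\big)-1\Big).$$

By part 2, the expectation of the right side is

$$1+\theta\big(\mathbb E_Pe^{sL}\cdot\mathbb E_Pe^{-sL}-1\big)\le1+\theta\big(e^{s^2\mu^2}-1\big)\le1+2\theta s^2\mu^2,$$

where the last step uses $s\mu\le1$. ∎

### A.2 Proof of Theorem 3.4

**Step 1: Tempering.** Let $\omega$ consist of an independent family of stable variables for each $j\in[k]$, and put $Q_\omega^x:=\otimes_j\widetilde P_j^x$. Let $\tau:=8\theta k+2\Lambda$. For neighbors $x,x'$ and $\ell\in\mathcal L$, define

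$$\begin{aligned}
A_{x,x'}(\omega)&:=Q_\omega^x\{y:Q_\omega^x(y)>e^\varepsilon Q_\omega^{x'}(y)\},\\
B_x(\omega)&:=Q_\omega^x\{y:Q_\omega^x(y)<e^{-\tau}\},\\
C_{x,\ell}(\omega)&:=\mathbb E_{y\sim Q_\omega^x}\,\ell(x,y).
\end{aligned}$$

All three take values in $[0,1]$. Take $\lambda:=2\Lambda/\varepsilon$. The definition of $\theta$ gives $1\le\lambda\le\theta/\mu$ and $2m\lambda^2\mu^2/\theta\le\Lambda$. By Markov's inequality, independence over $j$, and parts 4 and 3 of Lemma 3.3,

$$\mathbb EA_{x,x'}\le e^{-\lambda\varepsilon}e^{2m\lambda^2\mu^2/\theta}\le\gamma,\qquad\mathbb EB_x\le e^{-\tau/2}\,\mathbb E\sum_yQ_\omega^x(y)^{1/2}\le e^{-\tau/2+4\theta k}=\gamma .$$

By part 1, $\mathbb EC_{x,\ell}$ is the expected loss under the ideal law.

**Step 2: A short table.** There are at most $2(|\mathcal X|+|\mathcal L|)^2$ of these functions. Apply Hoeffding's inequality and a union bound to $G$ independent copies of $\omega$, where $G$ is a sufficiently large power of two of order $\gamma^{-2}\log(|\mathcal X|+|\mathcal L|)$. We obtain a list $\omega_1,\dots,\omega_G$ on which the average of each function exceeds its expectation by at most $\gamma$. Fix this list, which does not depend on the input.

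Let $\overline Q^x:=\frac1G\sum_gQ^x_{\omega_g}$. For every event $E$ and all neighbors $x,x'$,

$$\overline Q^x(E)\le e^\varepsilon\,\overline Q^{x'}(E)+2\gamma .$$

Each expected loss under $\overline Q^x$ exceeds its ideal value by at most $\gamma$.

**Step 3: Online decoding.** Let $s:=\lceil\log_2(e^\tau/\gamma)\rceil$. The algorithm draws $\omega$ uniformly from the list and draws $u$ uniformly from the multiples of $2^{-s}$ in $[0,1)$. This takes $\log_2G+s$ bits, which proves claim 1.

Fix an enumeration of each $\Omega_j$, and start from the interval $[0,1)$. At step $j$, split the current interval into consecutive half-open pieces with lengths proportional to $\widetilde P_j^x$. Output the label of the piece that contains $u$, and keep that piece. This proves claim 2.

A transcript $y$ corresponds to an interval of length $Q_\omega^x(y)$, so it is produced with probability at least $Q_\omega^x(y)-2^{-s}$. At most $e^\tau$ transcripts have $Q_\omega^x(y)\ge e^{-\tau}$. Given $\omega$, the output law is therefore within total variation distance $B_x(\omega)+e^\tau2^{-s}\le B_x(\omega)+\gamma$ of $Q_\omega^x$.

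After averaging over the list, the output law is within $3\gamma$ of $\overline Q^x$. This proves claim 3. It also gives privacy with additive term $2\gamma+3\gamma(1+e^\varepsilon)\le14\gamma$. ∎

## B Omitted Details from Section 4

### B.1 Discretization and Tree Aggregation

Let $\zeta:=1/(dnT)$. We round each input vector $x_t$ or $q_t(z_i)$ coordinatewise toward zero, to the lattice $\zeta\mathbb Z^d$. The vectors stay in $\mathbb B$ and neighbors stay neighbors. Every target sum changes by at most $1$, and the regret changes by at most $2$. The set $\mathcal X$ of rounded inputs has size at most $(2/\zeta+1)^{dnT}$, and we will use at most $T$ losses. The $\log\log$ term in Theorem 3.4 is thus $O(\Lambda)$. Note also that $14\gamma\le\delta$.

For a lattice point $v$, let $\mathcal N_\sigma(v)$ be the distribution on $\zeta\mathbb Z^d$ proportional to $e^{-\|y-v\|^2/(2\sigma^2)}$. A sample $Z\sim\mathcal N_\sigma(0)$ is symmetric and satisfies $\mathbb Ee^{\langle u,Z\rangle}\le e^{\sigma^2\|u\|^2/2}$ and $\mathbb E\|Z\|^2\le d\sigma^2$ [Canonne et al., 2020]. The log-likelihood ratio of $\mathcal N_\sigma(v)$ and $\mathcal N_\sigma(v')$ is $\langle y,v-v'\rangle/\sigma^2$ plus a constant. The pair is therefore $(\|v-v'\|/\sigma)$-close.

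**The tree with block length $B\in[T]$ and noise level $\nu\ge\alpha_0$.** Split the stream into $M:=\lceil T/B\rceil$ blocks, padding with zeros. Let $S_j$ be the sum of the first $j$ blocks. Put $h:=\lfloor\log_2M\rfloor+1\le\min\{M,2\Lambda\}$ and $\sigma:=\nu/\sqrt{hd}$.

Create one node for each dyadic interval of blocks inside $[M]$. Its distribution is $\mathcal N_\sigma$ centered at the sum over that interval. Create also $h$ dummy nodes with distribution $\mathcal N_\sigma(0)$. The dummy nodes are sampled first, and every other node is sampled when its last block ends.

For $0\le j\le M$, the first $j$ blocks are a disjoint union of at most $h$ dyadic intervals. Let $\widetilde S_j$ be the sum of their nodes and of enough dummy nodes to make exactly $h$ terms. Under the ideal law, every $\widetilde S_j-S_j$ has the same distribution. If $Z$ has this distribution, then $\mathbb E\|Z\|\le\sigma\sqrt{hd}=\nu$.

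Apply Theorem 3.4 with $k\le2M+h\le6T/B$, $m=h$ and $\mu=2/\sigma$. Since $h\le2\Lambda$,

$$\theta=\max\Big\{\frac{4\Lambda\sqrt{hd}}{\varepsilon\nu},\ \frac{32\Lambda h^2d}{\varepsilon^2\nu^2}\Big\}\le\frac{\alpha_0}{4\nu}\le\frac14 .$$

The resulting algorithm is $(\varepsilon,\delta)$-private, and the number of random bits it uses is

$$O\big(\Lambda+T\alpha_0/(B\nu)\big). \tag{4}$$

### B.2 Proof of Theorem 4.1

Let $\max\{\sqrt T,\alpha_0\}\le R\le T$. Run the tree with $\nu=R$ and $B=\lfloor R^2/T\rfloor$. Throughout block $j$, play $\Pi(\eta\widetilde S_{j-1})$, where $\eta:=1/(B\sqrt M)$.

Define $\Phi(v):=\max_{a\in\mathbb B}\{\langle a,v\rangle-\|a\|^2/(2\eta)\}$. Its gradient $\nabla\Phi(v)=\Pi(\eta v)$ is $\eta$-Lipschitz, and $\|v\|-1/(2\eta)\le\Phi(v)\le\|v\|$. The stream is fixed, so the expected gain depends only on the marginal law of each $\widetilde S_{j-1}$. Under the ideal law, it equals

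$$\begin{aligned}
\mathbb E\sum_{j\le M}\langle\nabla\Phi(S_{j-1}+Z),S_j-S_{j-1}\rangle
&\ge\mathbb E[\Phi(S_M+Z)-\Phi(Z)]-\frac{\eta MB^2}2\\
&\ge\|S_M\|-2\nu-\frac1{2\eta}-\frac{\eta MB^2}2 .
\end{aligned}$$

The ideal regret is thus at most $2R+B\sqrt M\le2R+\sqrt{2TB}\le4R$.

The realized regret lies in $[-2T,2T]$, and we rescale it to $[0,1]$ to serve as the loss in Theorem 3.4. Including rounding, the actual regret is at most $4R+16T\gamma+2=O(R)$. By (4), the learner uses at most $C'(\Lambda+T^2\alpha_0/R^3)$ bits, for an absolute constant $C'$.

Given $r\ge2C'\Lambda$, choose $R:=\sqrt T+\alpha_0+(2C'T^2\alpha_0/r)^{1/3}$. If this exceeds $T$, always play $0$ instead. ∎

### B.3 Proof of Theorem 4.2

Run the tree with $\nu=\alpha/4$ and $B=\lfloor\alpha/4\rfloor$. In round $t$, output the projection of $\widetilde S_{\lfloor t/B\rfloor}$ onto $T\mathbb B$. As losses, use the $T$ errors relative to the rounded prefix sums, each divided by $2T$. The error is at most $\nu+B+8T\gamma+1\le\alpha$, and (4) gives the number of bits. ∎

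### B.4 Proof of Theorem 4.3

Let $\sigma:=\alpha/(2\sqrt d)$, and let $P_t$ be $\mathcal N_\sigma$ centered at the sum of the rounded values $q_t(z_i)$. Apply Theorem 3.4 with $k=m=T$ and $\mu=2/\sigma$. The assumption on $\alpha$ gives

$$\theta=\max\Big\{\frac{8\Lambda\sqrt d}{\varepsilon\alpha},\ \frac{128\Lambda dT}{\varepsilon^2\alpha^2}\Big\}\le\frac14 .$$

Project each sample onto $n\mathbb B$, and use the errors divided by $2n$ as losses. The error is at most $\sigma\sqrt d+8n\gamma+1\le\alpha$. With $\rho:=T\sqrt d/(\varepsilon\alpha)$, the number of bits is $O(\Lambda(1+\rho+\rho^2))=O(\Lambda(1+\rho^2))$. ∎

### B.5 Proof of Theorem 4.4

Round the gains down to multiples of $1/T$. This changes the regret by at most $2$ and gives $\log\log|\mathcal X|=O(\Lambda)$. Let

$$k:=\Big\lceil32\Lambda+(\varepsilon^2T^2/\ln K)^{1/3}\Big\rceil,\qquad\eta:=\varepsilon/k .$$

If $k>T$, the claimed bound is $\Omega(T)$ and there is nothing to prove. Otherwise, split the rounds into $k$ blocks of length at most $B:=\lceil T/k\rceil\le2T/k$. Throughout block $j$, play one expert drawn from $P_j(a)\propto e^{\eta S_{j-1}(a)}$, where $S_{j-1}$ is the total gain vector of the earlier blocks.

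For neighboring streams, the log-likelihood ratio ranges over an interval of length at most $2\eta$. Hoeffding's lemma shows that the pairs are $\eta$-close. Theorem 3.4 with $m=k$ has $\theta=8\Lambda/k\le1/4$, so it uses $O(\Lambda)$ bits.

Exponential weights over $k$ rounds with gains in $[0,B]$ has regret at most $\ln K/\eta+\eta kB^2/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Using the rescaled regret as the loss, our learner has regret at most

$$\frac{k\ln K}{\varepsilon}+\frac{\varepsilon T^2}{2k^2}+O(1).$$

Substituting $k$ completes the proof. ∎

## C Omitted Details from Section 5

For the two streaming tasks, fix $m,b\ge1$ with $mb\le T$, and use the slots $w_j=j$ for $j\in[m]$. Block $j$ of the stream is $X_{j,1}/\sqrt d,\dots,X_{j,b}/\sqrt d$, and the stream ends with zeros. Stage $j$ consists of the outputs in the rounds of block $j$.

Apply Lemma 5.4 with $V=\{j\}$. The prefix $Y_{<j}$ depends only on earlier blocks and on the randomness of the algorithm. Given $p$, the row $X_{j,i}$ is therefore independent of $(X^i,Y_{<j})$, so $\kappa_{ij}=0$. Since $\sqrt{I_j}=I_j$,

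$$\mathbb E\langle F_j,p_j\rangle\le b\big(1.2\,\varepsilon\,\mathbb EI_j+4\delta\sqrt d\big). \tag{5}$$

### C.1 Proof of Theorem 5.1

Let $F_j$ be the average action in block $j$. Given $p$, the action $a_t$ is independent of $x_t$. The expected gain in block $j$ is thus $(b/\sqrt d)\,\mathbb E\langle F_j,p_j\rangle$. By (5), (2) and $\delta mb\le1/100$, the total expected gain is at most

$$\frac{1.2\,\varepsilon b^2\min\{r,m\}}{\sqrt d}+\frac b{25}.$$

For the benchmark, let $D$ be one coordinate of $\sum_jp_j$. Then $\mathbb ED^2=m/3$ and $\mathbb ED^4\le3(\mathbb ED^2)^2$. Hölder's inequality gives $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\ge\sqrt m/3$. By Jensen's inequality and $\|v\|\ge\|v\|_1/\sqrt d$,

$$\mathbb E\Big\|\sum_tx_t\Big\|\ge\frac b{\sqrt d}\,\mathbb E\Big\|\sum_jp_j\Big\|\ge b\,\mathbb E|D|\ge\frac{b\sqrt m}3 .$$

The worst-case regret is at least the average regret, so

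$$\text{regret}\ \ge\ \frac{b\sqrt m}4-\frac{1.2\,\varepsilon b^2\min\{r,m\}}{\sqrt d}. \tag{6}$$

We use (6) twice.

- Take $b=\min\{T,\lfloor(\sqrt{dT}/(20\varepsilon r))^{2/3}\rfloor\}$, with $b=T$ if $r=0$, and $m=\lfloor T/b\rfloor\ge T/(2b)$. The regret is at least $(1/6-0.06)\sqrt{bT}$. This is $\Omega(\min\{T,(T^2\sqrt d/(\varepsilon r))^{1/3}\})$.
- Take $b=\min\{T,\lfloor\sqrt d/(10\varepsilon)\rfloor\}$ and $m=1$. The regret is at least $b/8=\Omega(\min\{T,\sqrt d/\varepsilon\})$.

If either choice gives $b=0$, the corresponding term of the theorem is $O(\sqrt T)$. Independent uniform signs along one axis force regret $\Omega(\sqrt T)$ for every learner. The maximum of the three bounds gives the claim.

For experts, encode $x_t\in[-1,1]$ by giving gain $(1+x_t)/2$ to expert $1$ and gain $(1-x_t)/2$ to all others. Read expert $1$ as the action $+1$ and any other expert as $-1$. This yields a private one-dimensional learner with no more secret entropy, whose regret on each stream is twice the experts regret. ∎

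### C.2 Proof of Theorem 5.2

Let $b:=\lceil12\alpha\rceil\le13\alpha\le T$ and $m:=\lfloor T/b\rfloor$. Let $\Delta_j$ be the change in the reported sum over block $j$, counting the initial report as $0$. Put $F_j:=\Pi(\Delta_j/b)$.

The block average $\bar x_j$ lies in $\mathbb B$, so $\mathbb E\|F_j-\bar x_j\|\le2\alpha/b\le1/6$. Also, $\mathbb E\langle\bar x_j,p_j\rangle=\mathbb E\|p_j\|^2/\sqrt d=\sqrt d/3$ and $\|p_j\|\le\sqrt d$. Hence

$$\mathbb E\langle F_j,p_j\rangle\ge\sqrt d/6. \tag{7}$$

Since $4\delta b\le1/25$, (5) gives $\mathbb EI_j\ge\sqrt d/(10\varepsilon b)$ for every $j$. By (2),

$$r\ge\frac{m\sqrt d}{10\varepsilon b}\ge\frac{T\sqrt d}{20\varepsilon b^2}=\Omega\Big(\frac{T\sqrt d}{\varepsilon\alpha^2}\Big).\qquad∎$$

### C.3 Proof of Theorem 5.3

Here the algorithm sees the whole database at the start, so we hide each relevant slot among many others. Let $b:=\lceil6\alpha\rceil\le7\alpha\le n$ and $N:=(100b)^2$. The slots are $[T]\times[N]$.

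A record is either a dummy symbol or a vector in $\{\pm1\}^d$ for each slot. Record $i\le b$ is $(X_{w,i})_w$, and the remaining records are dummies. Choose $w_t$ uniformly from $\{t\}\times[N]$, independently for each $t$. The query $q_t$ returns the entry in slot $w_t$ divided by $\sqrt d$, and returns $0$ on the dummy symbol.

Each round is one stage, with $F_t:=\Pi(y_t/b)$. As in (7), $\mathbb E\langle F_t,p_{w_t}\rangle\ge\sqrt d/6$. For each fixed query sequence, apply Lemma 5.4 with $V$ equal to the set of all slots. By (2) and Jensen's inequality, $\mathbb E\sqrt U\le\sqrt{\min\{r,T\}}$.

It remains to bound the average of $\kappa_{it}$ over the queries. Fix $i$, $t$ and $w_1,\dots,w_{t-1}$. Since the algorithm is online, the law of $Y_{<t}$ does not depend on $w_t,\dots,w_T$, and $\widehat F_t$ does not depend on $w_{t+1},\dots,w_T$. Write $\widehat F_t^{\,v}$ for $\widehat F_t$ when $w_t=(t,v)$. The average of $\kappa_{it}$ over $w_t$ equals $\mathbb EA(Y_{<t})$, where

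$$A(y):=\frac1N\sum_{v\le N}\big\langle\widehat F_t^{\,v}(X^i,y),\ X_{(t,v),i}-p_{(t,v)}\big\rangle,\qquad|A|\le2\sqrt d .$$

Let $Y'$ be a transcript on $X^i$. Given $(p,X^i,Y'_{<t})$, the $N$ summands of $A(Y'_{<t})$ are independent and centered, with variance at most $1$. So $\mathbb E|A(Y'_{<t})|\le1/\sqrt N$. Applying (1) given $(p,X,X^i)$ yields

$$\mathbb E|A(Y_{<t})|\le e/\sqrt N+2\delta\sqrt d .$$

Averaging Lemma 5.4 over the queries now gives

$$\frac{T\sqrt d}6\le1.2\,\varepsilon b\sqrt{\min\{r,T\}}+5\delta bT\sqrt d+\frac{ebT}{2\sqrt N}.$$

The last two terms sum to at most $0.064\,T\sqrt d$. Therefore

$$\sqrt{\min\{r,T\}}\ge\frac{T\sqrt d}{12\varepsilon b}\ge\frac{T\sqrt d}{84\varepsilon\alpha}.\qquad∎$$

## D Omitted Details from Section 6

### D.1 Proof of Theorem 6.1, Upper Bound

Use the dyadic nodes of Appendix B.1 with $B=\lfloor\alpha/4\rfloor$, without dummy nodes, and with $\sigma:=16\Lambda h/\varepsilon$. Sample each node by a separate run of Theorem 3.4 with fresh bits, $k=m=1$, and privacy parameter $\varepsilon/h$. The input to a run is a lattice point of $T\mathbb B$, and two points are neighbors if their distance is at most $2$. Then $\mu=2/\sigma$ and $\theta=1/4$. Each run uses $O(\Lambda)$ bits, for a total of $O(\Lambda T/\alpha)$.

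Project each sample onto $T\mathbb B$, and use its error divided by $2T$ as the loss. Whatever the history, the expected error of a node is at most $\sigma\sqrt d+1$. The total error is at most $h(\sigma\sqrt d+1)+B+1$, which is at most $\alpha$ for large $C$.

Given the earlier node outputs, a node has the same input under both challenge vectors unless it contains the challenge round. At most $h$ nodes contain that round, and their inputs are neighbors. Basic adaptive composition gives $(\varepsilon,14h\gamma)$-privacy, and $14h\gamma\le\delta$. ∎

### D.2 Proof of Theorem 6.1, Lower Bound

Let $b:=\lceil64\alpha\rceil\le T$. We construct the adversary one block of $b$ rounds at a time. Suppose that it has been defined for the first $j-1$ blocks.

Given the history $Y_{<j}$ and $s\in\{0,\dots,b\}$, consider the block consisting of $s$ copies of $e_1$ followed by zeros. Let $f(s)$ be the conditional probability that the first coordinate of the reported sum rises by more than $b/2$ over this block. Accuracy and Markov's inequality give

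$$\mathbb Ef(0)\le\frac{4\alpha}b\le\frac1{16},\qquad\mathbb E[1-f(b)]\le\frac1{16}.$$

Hence, with probability at least $3/4$, we have both $f(0)\le0.9$ and $f(b)\ge0.1$.

Call a history *good* if $f(s)\in[0.1,0.9]$ for some $s$. Call it a *jump* if $f(s-1)<0.1$ and $f(s)>0.9$ for some $s$. A history with $f(0)\le0.9$ and $f(b)\ge0.1$ is good or a jump.

Let $\pi$ be the probability of a jump. On a jump history, a privacy adversary can place its challenge in position $s$ of the block, with the vectors $e_1$ and $0$. Consider the event that the history is a jump and the report rises by more than $b/2$. Privacy gives $0.9\pi\le0.1e^\varepsilon\pi+\delta$, so $\pi\le2\delta\le1/4$.

The history is therefore good with probability at least $1/2$. On a good history, our adversary plays a block with $f(s)\in[0.1,0.9]$, and otherwise it plays zeros. The binary entropy of $0.1$ exceeds $0.4$, so $H(Y_j\mid Y_{<j})\ge0.2$. By the chain rule, the secret entropy is at least $0.2\lfloor T/b\rfloor=\Omega(T/\alpha)$. ∎
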